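# Logarithmic Divergence of the Kernel Quantile Regression Path Density Estimator in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional density $p(y|x)$ can be estimated by following the solution path of kernel quantile regression over all quantile levels, sampling from the path, and smoothing the sample. We determine what this procedure produces when the input dimension is proportional to the sample size $n$, for Gaussian inputs and the Gaussian kernel. The path at a new input converges, together with its slope, to a continuously differentiable Gaussian process. The density estimate converges in law in $L^1$ to the occupation density of that process, whether or not it is smoothed. With a bandwidth of order $n^{-1/5}$, the integrated squared error, averaged over new inputs, grows like $\frac25\Lambda\log n$ for an explicit constant $\Lambda>0$. With probability bounded away from zero, the number of modes also grows without bound. The proofs rest on an exact energy identity for the linear pieces of the path.

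## 1 Introduction

A conditional density $p(y|x)$ is determined by its quantile functions $f_\tau(x)$, $0<\tau<1$. Kernel quantile regression (KQR) estimates one such function from training pairs $\{(x_i,y_i)\}_{i=1}^n$ (Takeuchi et al., 2006). Takeuchi, Nomura and Kanamori (2007) showed that the KQR solution is piecewise linear in $\tau$, and built a density estimator on this fact. One draws $n$ values from the path $\tau\mapsto f_\tau(x)$ and applies a kernel density estimator with Silverman's bandwidth.

They recommend the method for high-dimensional inputs, use the modes of its output for exploratory analysis, and leave its asymptotic mean integrated squared error (MISE) open. They also observe that the path need not be monotone, and sampling is their remedy. This suggests a question: *in high dimension, what do the folds of the path do to the estimated density?*

Sampling from a non-monotone quantile curve is the rearrangement studied by Chernozhukov et al. (2010). For a fixed smooth curve $Q$, they show that the resulting density is $\sum_{\tau:Q(\tau)=y}|Q'(\tau)|^{-1}$, which has poles at the critical values. In linear models of fixed dimension, smoothing the fitted quantiles gives a consistent density estimator (Escanciano and Goh, 2019).

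For dimension proportional to $n$, Bai et al. (2021) and Gibbs et al. (2025) analyze linear quantile regression one level at a time. Koriyama et al. (2024) characterize the correlation between two regularized M-estimators by a contractive fixed-point equation, and our equation (7) is of that kind. Results of this type concern finitely many fixed fits. A density estimate with bandwidth $n^{-1/5}$ depends on pairs of levels at every separation from $1$ down to $n^{-1/5}$. We know of no earlier result that controls these scales in this regime.

In this paper we control all of them, by proving that the slopes of the linear pieces converge. The integral of the squared slope along the path is given exactly by the increase of the average fitted value. The limiting process satisfies the same identity, so no energy is left for oscillation at fine scales. From this we obtain the limit of the estimated density (Theorem 1), the exact growth of its squared error (Theorem 2), and the proliferation of its modes (Theorem 3).

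Section 2 describes the estimator and the model. Section 3 derives the limit of the path, and section 4 gives the three theorems. Section 5 discusses their scope. All proofs are in appendix A.

## 2 The KQR-path Density Estimator

### 2.1 The solution path and its energy

Let $\psi_\tau(r)=\max\{\tau r,(\tau-1)r\}$. KQR minimizes $\sum_i\psi_\tau(y_i-f(x_i))+\frac\lambda2\|g\|_{\mathcal H}^2$ over $f=g+\text{constant}$, where $g$ lies in the reproducing kernel Hilbert space of a kernel $K$. The solution is

$$f_\tau(x)=\frac1\lambda\Big\{\sum_{i=1}^n\alpha_{\tau i}K(x,x_i)+\alpha_{\tau0}\Big\}.$$

The vector $\alpha_\tau\in[\tau-1,\tau]^n$ and the residuals $r_{\tau i}=y_i-f_\tau(x_i)$ satisfy

$$\mathbf 1^\top\alpha_\tau=0,\qquad r_{\tau i}>0\Rightarrow\alpha_{\tau i}=\tau,\qquad r_{\tau i}<0\Rightarrow\alpha_{\tau i}=\tau-1.\tag{1}$$

We also write $K$ for the kernel matrix, which will be positive definite. Then $\alpha_\tau$ is unique, continuous and piecewise linear. The intercept is piecewise linear too, but may jump where every $\alpha_{\tau i}$ is at a bound (Takeuchi et al., 2007). Primes denote derivatives in $\tau$. Put

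$$m(\tau)=\frac1n\sum_if_\tau(x_i),\qquad \|u\|_K^2=\frac{u^\top Ku}{\lambda n}.$$

**Lemma 1.** *The function $m$ is nondecreasing, and $m'(\tau)=\|\alpha_\tau'\|_K^2$ on each linear piece. Hence, for $s<t$,*

$$\frac{\|\alpha_t-\alpha_s\|_K^2}{t-s}\le\int_s^t\|\alpha'_\tau\|_K^2\,d\tau\le m(t)-m(s).\tag{2}$$

See A.1 for the proof. For linear quantile regression, the monotonicity of $m$ is due to Bassett and Koenker (1982).

Let $\varphi_\omega$ be the $N(0,\omega^2)$ density, and let $T_1,\dots,T_n$ be independent uniform levels. The estimator we study is

$$\hat p(y|x)=\frac1n\sum_{j=1}^n\varphi_\omega\big(y-f_{T_j}(x)\big).$$

The bandwidth may depend on the data, on $x$ and on the $T_j$. We require only that

$$\omega_n^-\le\omega\le\omega_n^+\quad\text{for deterministic }\omega_n^\pm=n^{-\rho+o(1)},\qquad 0<\rho<\tfrac13.\tag{3}$$

Silverman's rule $0.9\min(\mathrm{sd},\mathrm{IQR}/1.34)\,n^{-1/5}$ satisfies (3) with $\rho=1/5$ once its scale factor is clipped to $[1/\log n,\log n]$. By Theorem 1, this clipping is inactive with probability tending to one.

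### 2.2 The high-dimensional model

The training pairs are i.i.d. with $x_i\sim N(0,I_d)$, and $d/n\to\delta\in(0,\infty)$. The output depends on the input through a fixed number $k\ge0$ of orthonormal directions. By rotation we take these to be the first $k$ coordinates, denoted $\xi_i$. The pair $(\xi_i,y_i)$ has the law of a fixed pair $(\xi,Y)$ with

$$EY^2<\infty,\qquad E\int p(y|\xi)^2dy<\infty.$$

The conditional density is otherwise arbitrary. We fix $a,\lambda>0$ and set

$$K(x,\tilde x)=\frac{e^a}{a}\exp\Big(-\frac{a\|x-\tilde x\|^2}{2d}\Big),\qquad \nu=\frac{e^a-1-a}{a\lambda}>0.$$

This is the Gaussian kernel with squared width $d/a$. The prefactor only rescales $\lambda$.

Below, $x$ is a new independent input and $E_x$ is expectation over it. "With high probability" (w.h.p.) means with probability tending to one. The letter $I$ denotes a compact interval in $(0,1)$. Constants $C$ may depend on the model, and on $I$ in statements about $I$.

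Let $X$ be the $n\times d$ input matrix, and define

$$\chi(x)=\frac{\|x\|^2-d}{\sqrt{2d}},\quad \zeta(x)=\exp\Big(-\frac{a\chi(x)}{\sqrt{2d}}\Big),\quad \mathbf e=(\zeta(x_i)-1)_{i\le n},\quad \kappa=\frac1a+\frac a{2d}.$$

Put $\tilde K=K-\kappa(\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf e^\top+\mathbf e\mathbf 1^\top)$ and

$$V(\tau)=(\tilde b_\tau,\eta_\tau,\theta_\tau)=\frac1\lambda\Big(\alpha_{\tau0}+\kappa\,\mathbf e^\top\alpha_\tau,\ -\frac{\mathbf e^\top\alpha_\tau}{\sqrt{2d}},\ \frac{X^\top\alpha_\tau}{d}\Big)\in\mathbb R^{d+2}.$$

Since $\mathbf 1^\top\alpha_\tau=0$, the fitted values are

$$y-r_\tau=\tilde b_\tau\mathbf 1+\tilde K\alpha_\tau/\lambda.\tag{4}$$

The coordinates of $\Psi(x)=(1,\chi(x),x)$ are orthonormal under $E_x$, and they describe the fit at a new input.

**Lemma 2.** *The following hold w.h.p.*

*(a) $\|X\|\le C\sqrt n$, $\|\mathbf e\|\le C$, and $\tilde K=XX^\top/d+\lambda\nu I_n+\kappa\mathbf e\mathbf e^\top+E_n$ with $\|E_n\|=o(1)$.*

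*(b) $f_\tau(x)=V(\tau)^\top\Psi(x)+\alpha_\tau^\top\varrho(x)$, where $\varrho$ does not depend on $\tau$ and*

$$E_x(u^\top\varrho(x))^2\le Cn^{-2}(\log n)\|u\|^2\quad\text{for all }u\perp\mathbf 1.$$

See A.2 for the proof. In particular, $\|u\|_K$ is comparable to $\|u\|/\sqrt n$ for $u\perp\mathbf 1$.

## 3 Limit of the Solution Path

### 3.1 One quantile level

Let $[u]_\tau$ be the projection of $u$ onto $[\tau-1,\tau]$. Take parameters $b\in\mathbb R$, $\beta\in\mathbb R^k$ and $\sigma,c>0$, and let $G\sim N(0,\sigma^2)$ be independent of $(\xi,Y)$. Define

$$U=Y-b-\beta^\top\xi-G,\qquad A=\Big[\frac U{c+\nu}\Big]_\tau,\qquad S=U-(c+\nu)A.\tag{5}$$

We call $U$ *below*, *inside* or *above* according to its position relative to the interval $((\tau-1)(c+\nu),\,\tau(c+\nu))$. Each case has positive probability. Consider the equations

$$EA=0,\qquad E[A\xi]=\lambda\delta\beta,\qquad c^2EA^2=\delta\sigma^2,\qquad \frac{c\,P(\text{inside})}{c+\nu}=\delta(1-\lambda c).\tag{6}$$

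**Lemma 3.** *System (6) has a unique solution $(b_\tau,\beta_\tau,\sigma_\tau,c_\tau)$, and this solution is $C^\infty$ in $\tau\in(0,1)$.*

See A.3 for the proof. We write $G_\tau,U_\tau,A_\tau,S_\tau$ for the variables (5) at this solution.

### 3.2 Two quantile levels

Let $(G_s,G_t)$ be jointly Gaussian with covariance $R$, independent of $(\xi,Y)$, and put $\Gamma_{st}(R)=c_sc_tE[A_sA_t]/\delta$. By Cauchy–Schwarz and (6), $\Gamma_{st}$ maps $[-\sigma_s\sigma_t,\sigma_s\sigma_t]$ into itself. Gaussian integration by parts gives

$$0\le\frac{d\Gamma_{st}}{dR}=\frac{c_sc_t\,P(\text{both inside})}{\delta(c_s+\nu)(c_t+\nu)}\le1-\lambda c_s<1.$$

Thus $\Gamma_{st}$ is a contraction, and we define $R(s,t)$ by

$$R(s,t)=\Gamma_{st}(R(s,t)).\tag{7}$$

Note that $R(\tau,\tau)=\sigma_\tau^2$.

**Lemma 4.** *The function $R$ is a covariance kernel. For fixed levels, in probability,*

$$\tilde b_\tau\to b_\tau,\quad m(\tau)\to b_\tau,\quad\eta_\tau\to0,\quad \theta_s^\top\theta_t\to\beta_s^\top\beta_t+R(s,t),\quad \frac{\alpha_s^\top\alpha_t}n\to E[A_sA_t].$$

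*Moreover, the empirical law of $(\alpha_{\tau i},r_{\tau i})_{i\le n}$ converges weakly, in probability, to the law of $(A_\tau,S_\tau)$.*

See A.4 for the proof. From now on $G$ is a centered Gaussian process with covariance $R$, independent of $(\xi,Y)$. The limit of the path will be

$$Q(\tau)=b_\tau+\beta_\tau^\top\xi+G_\tau.$$

For $s<t$, write $h=t-s$, let $\Delta$ denote the increment from $s$ to $t$, and put $D(s,t)=\operatorname{Var}(\Delta Q)$. Define the smooth function

$$v=\|\beta'\|^2+\frac{b'/\delta-\lambda\|\beta'\|^2-\nu\,(1/c)'(\sigma^2/c)'}{\lambda+\nu/c^2}.\tag{8}$$

**Lemma 5.** *(a) For $s<t$ in $I$,*

$$0\le J(s,t):=h\,\Delta b-\lambda\delta D(s,t)-\nu E(\Delta A)^2\le Ch^{5/2}.$$

*(b) $Q$ has a version with $C^1$ paths, and $Q'(\tau)\sim N(b_\tau',v_\tau)$ with $v_\tau>0$.*

*(c) For $s<t$ in $I$ with $h$ small enough, $\det\operatorname{Cov}(Q'(s),Q'(t))\ge h/C$.*

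See A.5 for the proof. Part (a) says that, in the limit, both inequalities in (2) are nearly equalities on short intervals.

### 3.3 Slopes of the linear pieces

We now return to finite $n$ and allow the levels to be arbitrarily close.

**Lemma 6.** *W.h.p., $m(t)-m(s)\ge(t-s)/C$ and $\|V(t)-V(s)\|\ge(t-s)/C$ for all $0<s<t<1$. For each $I$, w.h.p. the path has no jump in $I$.*

See A.6 for the proof. Let $P_N$ be the operator that averages a function over each of $N$ equal cells of $I$. Put $V^h(s)=(V(s+h)-V(s))/h$. For $u=(u_0,u_1,u_2)\in\mathbb R\times\mathbb R\times\mathbb R^d$, put $\mathcal T(u)=(u_0,u_1,\|u_2\|)$.

**Lemma 7.** *(a) For each fixed $N$,*

$$\int_I\|V'-P_NV'\|\,d\tau\le CN^{-1/4}+o_P(1).$$

*(b) For every $\varepsilon>0$ there is $h_0>0$ such that, w.h.p.,*

$$\sup_{0<h\le h_0}\int_I\big\|\mathcal T(V^h(s))-(b_s',0,\sqrt{v_s})\big\|\,ds\le\varepsilon.$$

See A.7 for the proof. Part (b) has no lower restriction on $h$, so it covers even separations shorter than one linear piece.

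## 4 KQR-path and the Estimated Density

### 4.1 The limiting density

When the slopes are nonzero almost everywhere, the path and its limit carry the uniform law on $(0,1)$ to laws with densities

$$p_n^{\rm raw}(y|x)=\sum_{\tau:f_\tau(x)=y}\frac1{|f'_\tau(x)|},\qquad p_\infty(y)=\sum_{\tau:Q(\tau)=y}\frac1{|Q'(\tau)|}.$$

The first is the piecewise-constant estimate obtained with no sampling and no smoothing. Let $W^{1,1}(I)$ be the space of absolutely continuous functions on $I$, with norm $|F(\min I)|+\int_I|F'|$.

**Theorem 1.** *For each $I$, the path $\tau\mapsto f_\tau(x)$ converges in law to $Q$ in $W^{1,1}(I)$. The density $p_n^{\rm raw}(\cdot|x)$ exists w.h.p. and converges in law to $p_\infty$ in $L^1(\mathbb R)$. Under (3), $\|\hat p(\cdot|x)-p_n^{\rm raw}(\cdot|x)\|_1\to0$ in probability.*

See A.8 for the proof. Thus the smoothing step has no asymptotic effect in $L^1$. The theorem also quantifies quantile crossing: the expected fraction of levels at which the path decreases tends to $\int_0^1P\{N(b'_\tau,v_\tau)<0\}\,d\tau>0$.

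### 4.2 Integrated squared error

Let $\mathrm{ISE}=\int(\hat p(y|x)-p(y|x))^2dy$, and define

$$\Lambda=\int_0^1\frac1{\sqrt{2\pi v_\tau}}\exp\Big(-\frac{(b'_\tau)^2}{2v_\tau}\Big)d\tau.$$

By (8), this constant can be computed from the one-level system (6) alone.

**Theorem 2.** *We have $0<\Lambda<\infty$. Under (3),*

$$\frac{E[\mathrm{ISE}\mid\text{training set}]}{\log n}\longrightarrow2\rho\Lambda\quad\text{in probability}.$$

*In particular, for the bandwidth order $n^{-1/5}$ the limit is $\frac25\Lambda$, and the MISE is at least $(\frac25\Lambda-o(1))\log n$.*

See A.9 for the proof. The logarithm arises because the slope at a new input has positive density at zero. Every dyadic range of separations between $\omega$ and $1$ then contributes the same amount to the squared norm of the estimate.

The divergence is not forced by the statistical problem. Any fixed bandwidth gives bounded error. Theorem 2 holds even for $k=0$, where ignoring the inputs gives a consistent estimator.

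### 4.3 Spurious modes

The last result shows that the failure is not confined to rare inputs.

**Theorem 3.** *There is $\pi_0>0$ such that, under (3), for every $M$,*

$$\liminf_{n\to\infty}P\{\mathrm{ISE}>M\}\ge\pi_0,\qquad \liminf_{n\to\infty}P\{\hat p(\cdot|x)\text{ has more than }M\text{ local maxima}\}\ge\pi_0.$$

See A.10 for the proof. This applies, for example, when every true conditional density is normal.

## 5 Conclusions

When the dimension is proportional to the sample size, the KQR path at a new input has a differentiable random limit that folds with positive probability. Sampling from the path turns the folds into poles of the density. A shrinking bandwidth resolves these poles, and the squared error grows logarithmically with an explicit constant. Choosing $a$ and $\lambda$ from a fixed finite grid does not prevent this, because Theorem 2 holds simultaneously over the grid. In this regime, smoothing in the $y$-direction cannot be left to a rule designed for unconditional samples.

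The analysis has limitations. It assumes isotropic Gaussian inputs and a fixed $\lambda>0$. Theorem 2 gives the exact constant in probability over training sets, but only a lower bound after averaging over them. Finally, we have run no simulations, and $\Lambda$ may be numerically small under strong regularization.

## A Proofs

### A.1 Proof of Lemma 1

The optimal value is a minimum of affine functions of $\tau$. It is therefore concave, with supergradient $\sum_ir_{\tau i}$, so $m$ is nondecreasing.

On a linear piece, (1) shows that each index satisfies $f'_\tau(x_i)=0$ or $\alpha'_{\tau i}=1$. Since $\mathbf 1^\top\alpha'_\tau=0$,

$$\sum_if'_\tau(x_i)=\sum_i\alpha'_{\tau i}f'_\tau(x_i)=\frac1\lambda\alpha_\tau'^\top K\alpha'_\tau.$$

Jumps of $m$ are upward, which gives the right inequality in (2). The left one is Cauchy–Schwarz. □

### A.2 Proof of Lemma 2

Standard Gaussian estimates give, w.h.p., $\|X\|\le C\sqrt n$. They also show that $(\|x_i\|^2/d-1)_i$ has Euclidean norm at most $C$ and maximum norm at most $C\sqrt{\log n/n}$. The same two bounds follow for $\mathbf e$.

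We have $K(x,\tilde x)=\zeta(x)\zeta(\tilde x)F(x^\top\tilde x/d)$ with $F(z)=e^{az}/a$. For smooth $F$, Theorem 2.1 of El Karoui (2010) states that the matrix $(F(x_i^\top x_j/d))$ differs from

$$\Big(F(0)+\frac{F''(0)}{2d}\Big)\mathbf 1\mathbf 1^\top+F'(0)\frac{XX^\top}d+\big(F(1)-F(0)-F'(0)\big)I_n$$

by $o_P(1)$ in operator norm. Multiplying on both sides by $\operatorname{diag}(\mathbf 1+\mathbf e)$ proves (a).

For (b), put $z_i=x^\top x_i/d$ and $\lambda\varrho_i(x)=K(x,x_i)-\kappa\mathbf e_i+\mathbf e_i\chi(x)/\sqrt{2d}-z_i$. The stated representation is then an identity. Let $u\perp\mathbf 1$ and $\tilde u_i=\zeta(x_i)u_i$. Expanding $F$ gives

$$\begin{aligned}\lambda u^\top\varrho={}&\Big(\frac\zeta a-\kappa+\frac\chi{\sqrt{2d}}\Big)\mathbf e^\top u+\frac{x^\top X^\top(\zeta\tilde u-u)}d\\&+\frac a2\zeta\,x^\top Mx+\zeta\sum_i\tilde u_i\,O\big(|z_i|^3e^{a|z_i|}\big),\end{aligned}$$

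where $\zeta=\zeta(x)\le e^{a/2}$ and $M=X^\top\operatorname{diag}(\tilde u)X/d^2$. We bound the four terms in $L^2$ over $x$.

1. The first is $O(\|u\|/n)$, by Taylor expansion of $\zeta$.
2. The second is $O(\sqrt{\log n}\,\|u\|/n)$, because $\|\zeta-1\|_{L^4}\le Cn^{-1/2}$ and $\|\tilde u-u\|\le C\sqrt{\log n/n}\,\|u\|$.
3. For the third, $E_x(x^\top Mx)^2=(\operatorname{tr}M)^2+2\|M\|_F^2$. Both $\|M\|_F\le\|X\|^2\|\tilde u\|/d^2$ and $\operatorname{tr}M=d^{-1}\sum_iu_i(\zeta(x_i)\|x_i\|^2/d-1)$ are $O(\|u\|/n)$.
4. The fourth is $O(\|u\|\sqrt{n/d^3})$, by Cauchy–Schwarz. □

### A.3 Proof of Lemma 3

Write $G=\sigma Z$ with $Z$ standard normal. For $\sigma\ge0$, define

$$\Phi(b,\beta,\sigma)=\max_A\Big\{E[AU]-\sqrt\delta\,\sigma\|A\|_2-\frac\nu2\|A\|_2^2\Big\}+\frac{\lambda\delta}2(\|\beta\|^2+\sigma^2),$$

where $A$ ranges over functions of $(\xi,Y,Z)$ with values in $[\tau-1,\tau]$. The maximum is convex in $(b,\beta,\sigma)$. Constant choices of $A$ show that $\Phi$ is coercive. By strong concavity the maximizer is unique and continuous in the parameters, so

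$$\nabla\Phi=\big(-EA,\ \lambda\delta\beta-E[A\xi],\ \lambda\delta\sigma-E[AZ]-\sqrt\delta\|A\|_2\big).$$

At $\sigma=0$ the maximizer $[U/\nu]_\tau$ is nonzero and independent of $Z$, so $\partial_\sigma\Phi<0$. Every minimizer therefore has $\sigma>0$, and then $\partial_\sigma\Phi=0$ forces $A\ne0$.

A nonzero $A$ is the maximizer exactly when $A=[U/(c+\nu)]_\tau$ with $c=\sqrt\delta\sigma/\|A\|_2$. In that case $-E[AZ]=\sigma P(\text{inside})/(c+\nu)$. Hence solutions of (6) correspond exactly to minimizers of $\Phi$.

For $\sigma>0$, the expectations involved are smooth in $(b,\beta,\sigma,c,\tau)$, by convolution with the Gaussian density. The left side of $c^2E[U/(c+\nu)]_\tau^2=\delta\sigma^2$ has positive derivative in $c$. Thus $c$ and $\Phi$ are smooth functions of $(b,\beta,\sigma,\tau)$ near a minimizer.

Because of the penalty, a null vector of the Hessian there must point in the $b$-direction. Freeze $c$ at its value at the minimizer and use $\sqrt\delta\sigma\|A\|_2\le\delta\sigma^2/(2c)+c\|A\|_2^2/2$. This gives a minorant of $\Phi$ that touches it at the minimizer and has second $b$-derivative $P(\text{inside})/(c+\nu)>0$. The Hessian is therefore positive definite. Uniqueness follows from convexity, and smoothness from the implicit function theorem. □

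### A.4 Proof of Lemma 4

We compare the solution with an approximate message passing iteration started at its stationary variance, as Donoho and Montanari (2016) do for M-estimators.

Write $X=(\Xi,\sqrt{d-k}\,B)$, where $\Xi$ has $k$ columns. For each of finitely many levels, let $w^0_\tau$ be an independent $N(0,\sigma_\tau^2I_{d-k})$ vector and let $\alpha_\tau^{-1}=0$. Omitting $\tau$, iterate

$$g^j=Bw^j-c\alpha^{j-1},\quad \alpha^j=\Big[\frac{y-b\mathbf 1-\Xi\beta-g^j}{c+\nu}\Big]_\tau,\quad w^{j+1}=cB^\top\alpha^j+(1-\lambda c)w^j.$$

The matrix $B$ has i.i.d. $N(0,1/(d-k))$ entries and is independent of $(\Xi,y)$. The nonlinearity is Lipschitz. By (6), $1-\lambda c$ is the Onsager coefficient $-\delta^{-1}E[\partial(cA)/\partial G]$.

We use the state evolution theorem (Bayati and Montanari, 2011; for several columns and iterations jointly, Javanmard and Montanari, 2013, and Gerbelot and Berthier, 2023). For finitely many $j$ and $\tau$, it states that the empirical law of the rows $(\xi_i,y_i,(g^j_{\tau i})_{j,\tau})$ converges in probability, with second moments, to the law of $(\xi,Y,(G^j_\tau)_{j,\tau})$. The $G_\tau^j$ are centered, jointly Gaussian and independent of $(\xi,Y)$, with

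$$E[G^l_sG^j_t]=\lim_n\frac{(w_s^l)^\top w_t^j}d,\qquad E[G_s^{l+1}G_t^{j+1}]=\Gamma_{st}\big(E[G_s^lG_t^j]\big).$$

By (6), every $G^j_\tau$ has variance $\sigma_\tau^2$. By contraction, $E[G^j_sG^j_t]\to R(s,t)$ and $E[G_\tau^{j+1}G_\tau^j]\to\sigma_\tau^2$ as $j\to\infty$. In particular, $R$ is a covariance kernel.

Write $u\approx\tilde u$ if $\|u-\tilde u\|/\sqrt n\le\varepsilon_j+o_P(1)$ for constants $\varepsilon_j\to0$. Then $w^{j+1}\approx w^j$ and $\alpha^j\approx\alpha^{j-1}$, so $B^\top\alpha^j\approx\lambda w^j$. Also, by (6), $\mathbf 1^\top\alpha^j/n\to0$ and $\Xi^\top\alpha^j/(\lambda d)\to\beta$.

Next we show that $\mathbf e^\top\alpha^j=o_P(\sqrt n)$. Rescale the rows of $B$ to unit length, obtaining $\bar B$ with $\|B-\bar B\|=o_P(1)$. The same recursion run with $\bar B$ gives $\bar\alpha^j$ with $\|\alpha^j-\bar\alpha^j\|=o_P(\sqrt n)$. Given $(\Xi,y,\bar B,w^0)$, the $\mathbf e_i$ are independent, with means $O((1+\|\xi_i\|^2)/d)$ and variances $O(1/d)$. Hence $\mathbf e^\top\bar\alpha^j=O_P(1)$, and the claim follows from $\|\mathbf e\|\le C$.

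Put $r^j=y-b\mathbf 1-\Xi\beta-g^j-(c+\nu)\alpha^j$. The pair $(\alpha^j,r^j)$ satisfies the two implications in (1). The facts above and Lemma 2(a) give $y-r^j\approx b\mathbf 1+\tilde K\alpha^j/\lambda$. Subtracting this from (4),

$$r^j-r\approx(\tilde b-b)\mathbf 1+\tilde K(\alpha-\alpha^j)/\lambda.\tag{9}$$

By (1), $\tilde b$ is a $\tau$-quantile of the entries of $y-\tilde K\alpha/\lambda$. This vector has norm $O_P(\sqrt n)$, so $\tilde b=O_P(1)$.

Take the inner product of (9) with $\alpha-\alpha^j$. The left side is nonpositive by the implications in (1). The intercept term is $o_P(n)$, and $\tilde K\succeq\frac12\lambda\nu I_n$ w.h.p. It follows that $\alpha\approx\alpha^j$.

A positive fraction of the entries of $\alpha^j$, not depending on $j$, lie in the middle third of $[\tau-1,\tau]$. For large $j$, at least half of these indices also have $\alpha_i$ strictly between the bounds, so that $r_i=r_i^j=0$. Restricting (9) to these indices gives $\tilde b\to b$, and then (9) gives $r\approx r^j$.

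All the assertions now follow by letting $j\to\infty$. For $m$, use $ES=EY-b$. □

### A.5 Proof of Lemma 5

**(a)** Gaussian integration by parts and (6) give $-E[A_sG_t]=\delta(1/c_s-\lambda)R(s,t)$. By (7), $c_tE[A_sA_t]=\delta R(s,t)/c_s$. Therefore

$$E[A_sS_t]=E[A_sY]-\lambda\delta\{\beta_s^\top\beta_t+R(s,t)\}-\nu E[A_sA_t].$$

Taking increments in both arguments gives $E[\Delta A\,\Delta S]=-\lambda\delta D-\nu E(\Delta A)^2$. Since $E\Delta S=-\Delta b$,

$$J=E[(\Delta A-h)\,\Delta S].$$

The variable $A_\tau-\tau$ lies in $[-1,0]$. It equals $0$ when $S_\tau>0$ and $-1$ when $S_\tau<0$. So the integrand is nonnegative, and it vanishes if $U_s$ and $U_t$ are both below, both inside or both above. In particular $J\ge0$, which gives $D\le Ch^2$.

Thus $\Delta U=-\Delta Q$ is Gaussian, with mean and standard deviation $O(h)$. Put $W=|\Delta U|+Ch$. The integrand is at most $CW^2$, and it vanishes unless $U_s$ is within $W$ of one of its two thresholds. Since $U_s$ has a bounded density, the event $W\le h^{5/6}$ contributes $O(h^{5/3}h^{5/6})=O(h^{5/2})$. By the Gaussian tail bound, its complement contributes less than any power of $h$.

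**(b)** From $E[A_sA_t]=\delta R(s,t)/(c_sc_t)$ we obtain

$$E(\Delta A)^2=\delta\Big\{\frac{E(\Delta G)^2}{c_sc_t}+\Delta(1/c)\,\Delta(\sigma^2/c)\Big\}.$$

Also $D=\|\Delta\beta\|^2+E(\Delta G)^2$. Substituting both into (a) yields $D(s,t)=v_sh^2+O(h^{5/2})$.

The second difference $Q(t+h)-2Q(t)+Q(t-h)$ therefore has mean $O(h^2)$ and variance

$$2D(t-h,t)+2D(t,t+h)-D(t-h,t+h)=O(h^{5/2}).$$

Take a continuous version of $Q$. By Borel–Cantelli, its second differences on the dyadic grid of mesh $h$ in $I$ are almost surely $O(h^{6/5})$. The slopes of the dyadic interpolants thus converge uniformly, and their jumps tend to zero. Hence $Q$ is $C^1$ and $Q'(\tau)\sim N(b'_\tau,v_\tau)$. Summing the second-difference bound over dyadic scales also gives

$$\|Q(s)-Q(t)+hQ'(t)\|_2\le Ch^{5/4}.\tag{10}$$

Put $H_\tau=c_\tau A_\tau$, so that $E[H_sH_t]=\delta R(s,t)$. At each fixed level, $H$ is almost surely differentiable. Fatou's lemma, applied to difference quotients, shows that for every real $z$,

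$$\delta\operatorname{Var}(G'_t-zG_t)\ge E(H'_t-zH_t)^2,\qquad \delta\operatorname{Var}(G'_t-zG'_s)\ge E(H_t'-zH_s')^2.\tag{11}$$

When $U_t$ is above, $H'_t-zH_t=c_t+t(c'_t-zc_t)$. When it is below, the value is $c_t+(t-1)(c_t'-zc_t)$. These cannot both vanish. So $(G_t,G'_t)$ is nondegenerate, and $v_t>0$.

**(c)** The covariance of $(G_t,G'_t)$ is continuous in $t$. Hence $(U_t,U'_t)$ has a density that is bounded below on compact sets, uniformly in $t\in I$. Let $L$ be a Lipschitz constant on $I$ of the upper threshold $u_\tau=\tau(c_\tau+\nu)$. For $j=1,2$, consider the event

$$u_t-h<U_t<u_t,\qquad L+3j\le-U_t'\le L+3j+1,\qquad |U_s-U_t+hU_t'|\le h.$$

By (10) and the Gaussian tail bound, each event has probability at least $h/C$ for small $h$.

On both events $U_s$ is above and $U_t$ is inside. Thus $H'_s$ equals the same constant on both, while $H_t'=q_t'U_t+q_tU_t'$ with $q=c/(c+\nu)$. The values of $H_t'$ on the two events are separated by at least $2q_t-O(h)$. Consequently $E(H_t'-zH_s')^2\ge h/C$ for every $z$. By (11) and the independence of $\xi$ and $G$,

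$$\det\operatorname{Cov}(Q'(s),Q'(t))=v_s\min_z\operatorname{Var}(Q'(t)-zQ'(s))\ge h/C.\qquad\square$$

### A.6 Proof of Lemma 6

We first show that, w.h.p., at least $n/C$ residuals are nonzero at every level.

By (1), $\|\alpha_\tau\|^2\le\sum_i|\alpha_{\tau i}|\le2n\min(\tau,1-\tau)$. By (4), the empirical variance of the fitted values is then at most $C\min(\tau,1-\tau)$. Since $Y$ has no atoms, there is $\varepsilon>0$ such that, w.h.p., no interval of length $2\varepsilon$ contains more than $n/4$ outputs. Choose $\tau_0$ so small that, for $\min(\tau,1-\tau)\le\tau_0$, at most $n/4$ fitted values are farther than $\varepsilon$ from their mean. At these levels at most $n/2$ residuals vanish.

On any $I$, (2) and (4) give

$$\|\Delta\alpha\|^2/n\le Ch\,\Delta m,\qquad\|\Delta r\|^2/n\le(\Delta m)^2+Ch\,\Delta m.$$

The monotone function $m$ converges pointwise to the continuous function $b$, hence uniformly on $I$, in probability. Therefore the statistics

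$$\frac1n\sum_i\min(|r_{\tau i}|,1),\qquad\frac1n\sum_i\min(\tau-\alpha_{\tau i},\,\alpha_{\tau i}-\tau+1)$$

are asymptotically equicontinuous. By Lemma 4 they converge uniformly on $I$ to positive continuous functions. The first, with $I=[\tau_0,1-\tau_0]$, completes the claim about residuals. The second shows that some $\alpha_{\tau i}$ is strictly between its bounds at every $\tau\in I$, which excludes jumps.

Each nonzero residual has $\alpha'_{\tau i}=1$. So $\|\alpha'_\tau\|_K^2\ge1/C$, and (2) gives $\Delta m\ge h/C$. Using (2) again, $\|\Delta\alpha\|/\sqrt n\le C\sqrt{h\Delta m}\le C\Delta m$.

Finally, average (4) over $i$ and apply Lemma 2(a):

$$m=\tilde b+\frac{\mathbf 1^\top X\theta}n-\frac{\kappa\sqrt{2d}\,\mathbf 1^\top\mathbf e}n\,\eta+\frac{\mathbf 1^\top E_n\alpha}{\lambda n}.$$

Hence $\Delta m\le C\|\Delta V\|+o(1)\Delta m$, which proves the bound on $V$. □

### A.7 Proof of Lemma 7

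**(a)** Let the cells have length $h=|I|/N$. Since $P_N$ is an orthogonal projection, (2) gives

$$\int_I\|\alpha'-P_N\alpha'\|_K^2\,d\tau\le\sum_{\rm cells}\Big(\Delta m-\frac{\|\Delta\alpha\|_K^2}h\Big).$$

By Lemmas 2(a) and 4, $\|\Delta\alpha\|_K^2\to\lambda\delta D+\nu E(\Delta A)^2$ on each cell. So the right side converges in probability to $\sum_{\rm cells}J/h$, which is at most $CN^{-1/2}$ by Lemma 5(a).

The vector $(\tilde b-m,\eta,\theta)$ is a linear function of $\alpha$ with norm at most $C\|\alpha\|_K$. It therefore satisfies the asserted bound, by Cauchy–Schwarz. For $m$ itself, Lemma 1 gives

$$\int_I\big|m'-\|P_N\alpha'\|_K^2\big|\le2\Big(\int_I\|\alpha'\|_K^2\Big)^{1/2}\Big(\int_I\|\alpha'-P_N\alpha'\|_K^2\Big)^{1/2}\le CN^{-1/4}+o_P(1).$$

The function $\|P_N\alpha'\|_K^2$ is constant on cells, and $P_N$ contracts $L^1$. Hence $\int_I|m'-P_Nm'|$ is at most twice this quantity.

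**(b)** Apply (a) on a slightly larger interval, where w.h.p. there are no jumps. Then $V^h(s)$ is the average of $V'$ over $[s,s+h]$. Replacing $V'$ by $P_NV'$ changes this average by at most $CN^{-1/4}+o_P(1)$ in $L^1(I)$, uniformly in $h$.

The average of $P_NV'$ over $[s,s+h]$ equals $P_NV'(s)$ outside a set of $s$ of measure at most $Nh_0$. By Lemma 4, $\mathcal T(P_NV')$ converges on each cell to $(\Delta b,0,\sqrt D)$ divided by the cell length. These limits are bounded, and they approach $(b',0,\sqrt v)$ uniformly as $N\to\infty$. Since $\mathcal T$ is 1-Lipschitz, it suffices to take $N$ large and then $h_0$ small. □

### A.8 Proof of Theorem 1

By Lemma 2(b) and (2), the remainder $\alpha_\tau^\top\varrho(x)$ tends to zero in $W^{1,1}(I)$ in probability. Put $\tilde f_\tau(x)=V(\tau)^\top\Psi(x)$.

The coordinates of $\Psi$ are orthonormal. So, by Lemma 7(a), the $W^{1,1}$ distance from $\tilde f$ to its linear interpolant on $N$ cells has $E_x$-mean at most $CN^{-1/4}+o_P(1)$. Given the training set, $\theta_\tau^\top x$ is a Gaussian process. By Lemma 4, the interpolant therefore converges in law to the interpolant of $Q$. The latter tends to $Q$ as $N\to\infty$, because $Q$ is $C^1$. This proves the first assertion.

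W.h.p., on every linear piece, $f'_\tau(x)$ is a real-analytic function of $x$ that is not identically zero, since $m'>0$. It is thus almost surely nonzero, and $p_n^{\rm raw}$ exists. Likewise $Q'\ne0$ almost everywhere, almost surely, by Lemma 5(b) and Fubini's theorem.

We use the following theorem of Davydov (1995). If $F_n\to F$ in $W^{1,1}(I)$ and $F'\ne0$ almost everywhere, then the images of Lebesgue measure under $F_n$ converge in total variation to its image under $F$. The continuous mapping theorem now gives convergence in law of the contribution of $I$ to the density. The remaining levels carry mass $1-|I|$, which is arbitrarily small. Hence $p_n^{\rm raw}\to p_\infty$ in law in $L^1$.

In particular $p_n^{\rm raw}$ is tight in $L^1$, so

$$\sup_{\omega\le\omega_n^+}\|p_n^{\rm raw}*\varphi_\omega-p_n^{\rm raw}\|_1\to0\quad\text{in probability}.$$

At bandwidth $\omega_n^-$, the sampling error $\hat p-p_n^{\rm raw}*\varphi_\omega$ has mean squared $L^2$ norm at most $1/(n\omega_n^-)\to0$. Both terms are probability densities and their tails are tight, so this error also vanishes in $L^1$. At a larger bandwidth the error is a further convolution of this one, and its $L^1$ norm is no greater. □

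### A.9 Proof of Theorem 2

**Step 1: two density estimates.** For $u\in\mathbb R^{d+2}$ and $\varepsilon>0$, put $F(u,\varepsilon)=E_x\varphi_\varepsilon(u^\top\Psi(x))$. We claim that, for large $d$,

$$F(u,\varepsilon)\le C/\|u\|,\tag{12}$$

and that

$$F(u,\varepsilon)\to\varphi_{\varsigma}(\mu)\quad\text{if }d\to\infty,\ \varepsilon\to0,\ \mathcal T(u)\to(\mu,0,\varsigma),\ \varsigma>0.\tag{13}$$

By rotation, $u^\top\Psi(x)$ has the law of $W=u_0+u_1\chi+\|u_2\|Z$, where $Z$ is the first coordinate of $x$. The pair $(\chi,Z)$ has density $(t,z)\mapsto g_d(t-z^2/\sqrt{2d})\,\varphi_1(z)$. Here $g_d$ is the density of a chi-squared variable with $d-1$ degrees of freedom, shifted by $-d$ and divided by $\sqrt{2d}$.

By Stirling's formula and log-concavity, $g_d\to\varphi_1$ locally uniformly and $g_d(t)\le Ce^{-|t|/C}$. So the joint density converges locally uniformly to the standard normal density on $\mathbb R^2$, and is bounded by $Ce^{-(|t|+|z|)/C}$.

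Integrate this density along lines. With $s_u=(u_1^2+\|u_2\|^2)^{1/2}$, the density of $W$ at $w$ is at most

$$Cs_u^{-1}e^{-|w-u_0|/(Cs_u)}\le C/(s_u+|w-u_0|).$$

Thus $F\le C/s_u$. Splitting at $|W|=|u_0|/2$ and using $\varphi_\varepsilon(w)\le1/|w|$ also gives $F\le C/|u_0|$, and this remains true when $s_u=0$. This proves (12).

Under the hypotheses of (13), dominated convergence along the lines shows that the density of $W$ is bounded and converges locally uniformly to that of $N(\mu,\varsigma^2)$. This proves (13).

**Step 2: reduction to the coefficient path.** Since $E\|p(\cdot|x)\|_2^2<\infty$, the triangle inequality lets us replace ISE by $\|\hat p\|_2^2$. For a fixed sample, this norm is nonincreasing in $\omega$. It therefore suffices to treat the deterministic bandwidths $\omega=\omega_n^\pm$.

Let $p_\omega=\int_0^1\varphi_\omega(\cdot-f_\tau(x))\,d\tau$. Averaging $\|\hat p\|_2^2$ over the $T_j$ gives $(1-1/n)\|p_\omega\|_2^2+O(1/(n\omega))$. Define $\tilde p_\omega$ in the same way from $\tilde f_\tau=V(\tau)^\top\Psi$. The derivative of $\varphi_\omega$ has squared $L^2$ norm $C\omega^{-3}$, so Lemma 2(b) gives

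$$E_x\|p_\omega-\tilde p_\omega\|_2^2\le C\omega^{-3}n^{-1}\log n\to0.$$

It remains to evaluate

$$E_x\|\tilde p_\omega\|_2^2=2\int_0^1\mathcal L_n(h)\frac{dh}h,\qquad \mathcal L_n(h)=\int_0^{1-h}F\big(V^h(s),\sqrt2\,\omega/h\big)\,ds.\tag{14}$$

**Step 3: summing over scales.** By Lemma 6 and (12), w.h.p. the integrand of $\mathcal L_n(h)$ is at most $C\min(1,h/\omega)$ for all $s$ and $h$.

Lemmas 4 and 6 also give $b'\ge1/C$ on $(0,1)$. The integrand $\varphi_{\sqrt v}(b')$ of $\Lambda$ is therefore bounded. It is positive by Lemma 5(b), so $0<\Lambda<\infty$.

Fix $\varepsilon>0$. Choose $I$ so that the levels outside $I$ contribute at most $\varepsilon$ to each of $\mathcal L_n(h)$ and $\Lambda$. By compactness, (13) is uniform over the limits $(b'_s,0,\sqrt{v_s})$, $s\in I$. Lemma 7(b), Markov's inequality and the bound on the integrand then give an $h_0>0$ such that, w.h.p.,

$$|\mathcal L_n(h)-\Lambda|\le3\varepsilon\qquad\text{for all }\omega/h_0\le h\le h_0.$$

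The other values of $h$ contribute at most $C(1+\log(1/h_0))$ to (14). Hence (14) equals $(2\Lambda+o_P(1))\log(1/\omega)$, and $\log(1/\omega)\sim\rho\log n$. The bound on the MISE follows from Fatou's lemma. □

### A.10 Proof of Theorem 3

We apply the second-moment method for occupation times (see Geman and Horowitz, 1980) to $Q'$. Take $I$ short enough for Lemma 5(c). For a subinterval $I_1\subset I$ and $0<\varepsilon\le1$, put

$$N_\varepsilon(I_1)=\frac1{2\varepsilon}\big|\{\tau\in I_1:|Q'(\tau)|\le\varepsilon\}\big|.$$

Parts (b) and (c) of Lemma 5 give

$$EN_\varepsilon(I)\ge1/C,\qquad EN_\varepsilon(I_1)^2\le C\iint_{I_1^2}|t-s|^{-1/2}ds\,dt\le C|I_1|^{3/2}.$$

By the Paley–Zygmund inequality, there are $\varepsilon_0,\pi_0>0$ such that each $N_\varepsilon(I)$, and each average of such variables, exceeds $\varepsilon_0$ with probability at least $\pi_0$.

**Squared error.** By the change-of-variables formula,

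$$\int p_\infty^2\ge\int_I\frac{d\tau}{|Q'(\tau)|}\ge\sum_{j\ge0}N_{2^{-j}}(I).$$

For every $l$, the first $l$ terms sum to more than $l\varepsilon_0$ with probability at least $\pi_0$. Hence $P\{p_\infty\notin L^2\}\ge\pi_0$. The $L^2$ norm is lower semicontinuous on $L^1$, and $\|p(\cdot|x)\|_2$ is finite with a law that does not depend on $n$. Theorem 1 and the portmanteau theorem give the first assertion.

**Modes.** Let $\mathcal E_l$ be the event that $Q'$ has at most $l$ zeros in $I$. Divide $I$ into $N$ equal closed cells. On $\mathcal E_l$, for all small enough $\varepsilon$, at most $2l$ cells have $N_\varepsilon\ne0$. In that case $N_\varepsilon(I)^2\le2l\sum_{\rm cells}N_\varepsilon(\text{cell})^2$. By Markov's inequality,

$$\limsup_{\varepsilon\to0}P\{\mathcal E_l,\ N_\varepsilon(I)>\varepsilon_0\}\le ClN^{-1/2}.$$

Letting $N\to\infty$ shows that $P(\mathcal E_l)\le1-\pi_0$ for every $l$. So $Q'$ has infinitely many zeros in $I$ with probability at least $\pi_0$.

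On this event the zero set, being closed and of measure zero, has infinitely many complementary intervals. The two endpoints of each interior one give distinct critical values of $Q$, and their difference tends to zero with its length. Thus $Q$ has infinitely many critical values. At each critical value $y_0$,

$$\varepsilon^{-1}\big|\{\tau:|Q(\tau)-y_0|\le\varepsilon\}\big|\to\infty\quad\text{as }\varepsilon\to0,$$

so $p_\infty$ is essentially unbounded near $y_0$.

Let $\mathcal M$ be the set of densities that are monotone, almost everywhere, on each of at most $2M$ intervals partitioning $\mathbb R$. This set is closed in $L^1$, as one sees by passing to a subsequence along which the endpoints converge and the densities converge almost everywhere. A member of $\mathcal M$ is locally essentially bounded away from finitely many points. Hence $P\{p_\infty\in\mathcal M\}\le1-\pi_0$.

If $\hat p$ has at most $M$ local maxima, then $\hat p\in\mathcal M$. Theorem 1 and the portmanteau theorem complete the proof. □
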